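\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title[Limits of stochastic decomposition]{Limits of stochastic decomposition in a bivariate risk model with mutual assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two insurance companies cover each other's deficits at positive, finite cost rates. For independent Cram\'er--Lundberg drivers, Ivanovs showed that the minimal capital needed for survival is distributed as an independent sum of the capitals needed under one-way assistance. We prove that this identity is the equality case of a stochastic inequality. Our drivers are bivariate compound Poisson processes with positive premium rates, claims for both companies and a safety loading. They may jump upwards and simultaneously, but never in opposite directions. The minimal capital is then stochastically dominated by the independent sum, and any upward or common jumps make the inequality strict at every level. We determine the exact joint range of the three survival probabilities at zero capital, and show that the sum overestimates the mean capital by a factor of at most~$2$, which is optimal. We also disprove Ivanovs' conjecture on identifying two independent random variables from their difference.
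\end{abstract}

\keywords{Mutual deficit coverage, stochastic decomposition, stochastic order, two-sided jumps, common shocks, sharp bounds}
\maketitle

\section{Introduction}
In the risk model of Ivanovs and Boxma~\cite{IB}, a deficit of company $i$ is covered at once by the other company at the price $r_i$ per unit. Let $U_{r_1,r_2}$ be the least initial capital of the first company that ensures joint survival when the second starts with nothing. Ivanovs~\cite[Thm.~1]{I} discovered that
\begin{equation}\label{eq:dec}
U_{r_1,r_2}\eqd U_{r_1,0}+U'_{0,r_2},
\end{equation}
with independent summands, when the drivers are independent Cram\'er--Lundberg processes. He noted that a related path decomposition remains valid for jumps of both signs, and asked which other models decompose. Here we find out what remains of~\eqref{eq:dec} when the companies have random gains or common shocks.

The proof of~\eqref{eq:dec} in~\cite{I} rests on the Wiener--Hopf solution of a kernel equation. That equation is derived in~\cite{IB} for drivers without upward jumps, and solved there for independent drivers. Later work treats related boundary value problems for Brownian motion~\cite{EFH} and, with other reflection directions, also for exponential claims~\cite{FFI}. We know of no earlier formula for the survival probability of the present model with two-sided jumps, and of no converse to~\eqref{eq:dec}. Our approach is to compare the three models without solving any of them.

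We consider compound Poisson drivers with positive premium rates whose components never jump in opposite directions; the full assumptions are (A1)--(A3) below. In this class the left side of~\eqref{eq:dec} is stochastically dominated by the right side. If the two distribution functions agree at a single point $u\geq0$, for a single admissible pair of positive rates, then the drivers are independent and have no upward jumps. So neither hypothesis of~\cite{I} can be relaxed. We also determine how large the discrepancy can be. Let $p$ be the survival probability at zero capital, and $p_1,p_2$ its one-way counterparts. For independent drivers, the attainable triples in $(0,1)^3$ are exactly those with
\[
p_1p_2\leq p<\frac{p_1p_2}{p_1+p_2-p_1p_2}.
\]

We describe the model in \S\ref{sec:model} and state the results in \S\ref{sec:results}. The inequalities are proved in \S\ref{sec:proofs}, and the matching examples are constructed in \S\ref{sec:examples}. In \S\ref{sec:diff} we settle two questions of~\cite{I} about its second route to~\eqref{eq:dec}, which identifies two random variables from their difference.

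\section{The model}\label{sec:model}
We write $y^\pm=\max(\pm y,0)$ and $Q=[0,\infty)^2$, and order vectors coordinatewise.

\subsection{The drivers}
Let $X=(X_1,X_2)$ be the sum of a drift $ct$, where $c_1,c_2>0$, and a compound Poisson process in $\R^2$. Its L\'evy measure $\nu$ has total mass $\lambda<\infty$ and a finite first moment, and we put $\mu_i=\e X_i(1)$. A jump $z$ is a \emph{claim} of company $i$ if $z_i<0$, a \emph{gain} of that company if $z_i>0$, and \emph{common} if $z_1z_2\neq0$. The components are independent exactly when there are no common jumps. Given rates $r_1,r_2\in[0,\infty)$, our assumptions are:
\begin{itemize}
\item[(A1)] $\nu(z_1z_2<0)=0$;
\item[(A2)] $\nu(z_1<0)>0$ and $\nu(z_2<0)>0$;
\item[(A3)] $\mu_2>r_1\mu_1^-$ or $\mu_1>r_2\mu_2^-$.
\end{itemize}
Independent drivers always satisfy (A1). Assumption (A2) excludes a degenerate case in which one of the one-way models is never ruined. Assumption (A3) is the safety loading condition of~\cite{I}, and it is preserved when a rate is replaced by~$0$. We call $X$ \emph{classical} if it has neither gains nor common jumps. This is the setting of~\cite{I}.

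\subsection{Mutual assistance}
The capital process $Y$ starts at $x\in Q$ and moves with velocity $c$ between the jumps of $X$. At a jump $z$ the position $y=Y(t-)+z$ is replaced by
\[
\pi(y)=\pi_{r_1,r_2}(y)=(y_1^+-r_2y_2^-,\ y_2^+-r_1y_1^-).
\]
The jump is \emph{fatal} if $\pi(y)\notin Q$, and the ruin time $\tau$ is the time of the first fatal jump. For $(r_1,r_2)\neq(0,0)$ this is the rule of~\cite{IB,I}; in particular, two simultaneous deficits are fatal. Put $\phi_{r_1,r_2}(x)=\p_x(\tau=\infty)$ for $x\in Q$, and $\phi_{r_1,r_2}=0$ outside~$Q$.

The map $\pi$ is continuous, non-decreasing in $y$ and non-increasing in the rates. Hence, for each path of $X$, the starting points leading to survival form a closed increasing set, which shrinks as the rates grow. Let $U_{r_1,r_2}$ be the least $u\geq0$ such that $(u,0)$ belongs to this set. Then
\begin{equation}\label{eq:trivial}
\p(U_{r_1,r_2}\leq u)=\phi_{r_1,r_2}(u,0),\qquad U_{r_1,r_2}\geq\max(U_{r_1,0},U_{0,r_2}).
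\end{equation}

\subsection{Two pathwise bounds}
Suppose that $r_1>0$ and let $S(y)=r_1y_1+y_2$. We have
\begin{equation}\label{eq:Spi}
S(\pi(y))=r_1y_1+y_2^+-r_1r_2y_2^-.
\end{equation}
A jump $z\leq0$ therefore lowers $S(Y)$ by at least $r_1|z_1|$. Before ruin and before the first gain it follows that
\begin{equation}\label{eq:S}
0\leq S(Y(t))\leq S(x)+r_1X_1(t)+c_2t.
\end{equation}
If $r_1r_2=1$, or as long as $X_2$ does not jump, the model is one-dimensional: $S(Y(t))=S(x+X(t))$, and ruin occurs when this quantity becomes negative.

In the other direction, for any rates let $W=X_1-r_2C_2$, where $C_2(t)$ is the total size of the claims of company~2 up to time $t$. Then
\begin{equation}\label{eq:W}
Y_1(t)\geq x_1+W(t)\ \text{ for }t<\tau,\qquad x_1+W(\tau)<0\ \text{ if }\tau<\infty.
\end{equation}
This follows by induction over the jumps. At a jump time $t$ we have $y_1-r_2y_2^-\geq x_1+W(t)$. If the right side is non-negative, then company~1 has no deficit and $\pi(y)=(y_1-r_2y_2^-,y_2^+)\in Q$. If it is negative, there is nothing to check.

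\section{Stochastic bounds and their sharpness}\label{sec:results}
Throughout this section $r_1,r_2\in(0,\infty)$ are fixed.

\subsection{The inequality and its equality case}
Our first result shows that~\eqref{eq:dec} characterizes the classical model.

\begin{thm}\label{thm:main}
Assume {\rm(A1)--(A3)}, and let $U'_{0,r_2}$ be an independent copy of $U_{0,r_2}$. Then
\begin{equation}\label{eq:main}
\p(U_{r_1,r_2}\leq u)\geq\p(U_{r_1,0}+U'_{0,r_2}\leq u),\qquad u\geq0.
\end{equation}
If $X$ is classical, equality holds for every $u\geq0$. Otherwise the inequality is strict for every $u\geq0$.
\end{thm}

The equality for classical $X$ is the theorem of Ivanovs. Together with~\eqref{eq:trivial}, the inequality shows that a given positive power moment or exponential moment of $U_{r_1,r_2}$ is finite if and only if it is finite in both one-way models.

For independent drivers with gains, other summands cannot repair~\eqref{eq:dec}. Suppose that $U_{s_1,s_2}\eqd\xi_{s_1}+\eta_{s_2}$ for $s_i\in\{0,r_i\}$, with independent non-negative summands. Then $U_{0,0}=0$ forces $\xi_0=\eta_0=0$, and we are back at~\eqref{eq:dec}.

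\subsection{An exact remainder}
Theorem~\ref{thm:main} comes from an identity valid for all initial capitals. Let $A$ and $B$ be random variables with distribution functions
\[
a(u)=\phi_{r_1,0}(u,0),\qquad b(v)=\phi_{0,r_2}(0,v).
\]
They are finite by Lemma~\ref{lem:basic} below, and $A\eqd U_{r_1,0}$. For $x\in Q$ define
\begin{equation}\label{eq:h}
h(x)=\e\phi_{r_1,0}(x_1,x_2-B)+\e\phi_{0,r_2}(x_1-A,x_2)-a(x_1)b(x_2)
\end{equation}
and $\Delta(x)=\int\delta(x,x+z)\nu(\D z)$, where
\begin{align}
\delta(x,y)={}&\big(a(y_1)-a(x_1)\big)\big(b(y_2)-b(x_2)\big)\nonumber\\
&+\e\big[\phi_{r_1,0}(y_1,y_2-B)-a(y_1);\ x_2<B<y_2\big]\label{eq:delta}\\
&+\e\big[\phi_{0,r_2}(y_1-A,y_2)-b(y_2);\ x_1<A<y_1\big].\nonumber
\end{align}
Both $h$ and $\Delta$ depend only on the one-way models. The first term in~\eqref{eq:delta} is due to common jumps, and the other two are due to gains.

\begin{thm}\label{thm:identity}
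Under {\rm(A1)--(A3)} we have
\begin{equation}\label{eq:identity}
\phi_{r_1,r_2}(x)=h(x)+\e_x\int_0^\tau\Delta(Y(t))\,\D t,\qquad x\in Q,
\end{equation}
where $Y$ and $\tau$ refer to the rates $(r_1,r_2)$. If $X$ is classical, then $\Delta=0$. Otherwise $\Delta>0$ everywhere on~$Q$.
\end{thm}

At $x=(u,0)$ the first and last terms of~\eqref{eq:h} cancel, and the middle term is the right side of~\eqref{eq:main}. Since $\tau>0$, Theorem~\ref{thm:identity} implies Theorem~\ref{thm:main}.

\subsection{The size of the discrepancy}
Write
\[
p_1=\phi_{r_1,0}(0,0),\qquad p_2=\phi_{0,r_2}(0,0),\qquad p=\phi_{r_1,r_2}(0,0).
\]
The decomposition gives $p=p_1p_2$. The next result lists all constraints that remain in general.

\begin{thm}\label{thm:range}
Fix $r_1,r_2\in(0,\infty)$.
\begin{itemize}
\item[(i)] As $X$ ranges over the drivers with independent components satisfying {\rm(A2)} and {\rm(A3)}, the triple $(p_1,p_2,p)$ ranges exactly over the points of $(0,1)^3$ with
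\begin{equation}\label{eq:range}
p_1p_2\leq p<\frac{p_1p_2}{p_1+p_2-p_1p_2}.
\end{equation}
\item[(ii)] As $X$ ranges over all drivers satisfying {\rm(A1)--(A3)}, it ranges exactly over the points of $(0,1)^3$ with $p_1p_2\leq p\leq\min(p_1,p_2)$.
\end{itemize}
\end{thm}

In terms of the odds of ruin $o=1/p-1$ and $o_i=1/p_i-1$, condition~\eqref{eq:range} reads
\[
o_1+o_2<o\leq o_1+o_2+o_1o_2.
\]
Neither region depends on the rates. The ratio $p/(p_1p_2)$ is unbounded, even for independent drivers.

For the mean capital, \eqref{eq:trivial} and Theorem~\ref{thm:main} give
\begin{equation}\label{eq:means}
\tfrac12\big(\e U_{r_1,0}+\e U_{0,r_2}\big)\leq\e U_{r_1,r_2}\leq\e U_{r_1,0}+\e U_{0,r_2}.
\end{equation}
The constant $\frac12$ cannot be improved, and (A1) cannot be dropped from Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sharp}
{\rm(i)} For any $r_1,r_2\in(0,\infty)$ there are independent drivers satisfying {\rm(A2)} and {\rm(A3)} for which the means in~\eqref{eq:means} are finite and $\e U_{r_1,r_2}/(\e U_{r_1,0}+\e U_{0,r_2})$ is arbitrarily close to~$\frac12$.

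{\rm(ii)} For any $r_1,r_2\in(1,\infty)$ there are drivers satisfying {\rm(A2)} and {\rm(A3)}, but not {\rm(A1)}, for which $p/(p_1p_2)$ is arbitrarily small.
\end{prop}

\section{Proofs via a martingale identity}\label{sec:proofs}

\subsection{Properties of the survival probability}
Part (i) of the first lemma and the limit in part (ii) adapt arguments from~\cite[\S3 and Prop.~2]{IB}.

\begin{lemma}\label{lem:basic}
Let $r_1,r_2\in[0,\infty)$ be not both zero, assume {\rm(A1)--(A3)}, and put $\phi=\phi_{r_1,r_2}$.
\begin{itemize}
\item[(i)] $\phi$ is Lipschitz on $Q$.
\item[(ii)] $0<\phi<1$ on $Q$, and $\phi(x)\to1$ as $|x|\to\infty$ in $Q$.
\item[(iii)] $|Y(t)|\to\infty$ a.s.\ on $\{\tau=\infty\}$.
\item[(iv)] $\phi(x+ct)>\phi(x)$ for $x\in Q$ and $t>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Considering the event of no jumps in $[0,t]$, we get
\begin{equation}\label{eq:nojump}
\phi(x)\geq e^{-\lambda t}\phi(x+ct).
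\end{equation}
By monotonicity, $\phi(x')-\phi(x)\leq\lambda t$ whenever $x,x'\in Q$ and $x'\leq x+ct$. This suffices because $c_1,c_2>0$.

(ii) To prove the limit we may assume by symmetry that $\mu_2>r_1\mu_1^-$. Let $\ell(t)=-\inf_{s\leq t}X_1(s)$. Starting from $(0,v)$, we have $Y=(X_1+\ell,\,v+X_2-r_1\ell)$ for as long as the second coordinate is non-negative. As $\ell(t)/t\to\mu_1^-$, the process $X_2-r_1\ell$ has a finite infimum. Hence $\phi(0,v)\to1$ as $v\to\infty$.

Now start from $(u,0)$ and fix $T$. If $u+W\geq0$ on $[0,T]$, then up to time $T$ there is no ruin and company~1 has no deficit, so that $Y_2(T)\geq X_2(T)^+$. Thus
\[
\liminf_{u\to\infty}\phi(u,0)\geq\e\phi(0,X_2(T)^+),
\]
and the right side tends to $1$ as $T\to\infty$. Monotonicity gives the stated limit, and then~\eqref{eq:nojump} gives $\phi>0$.

To show $\phi<1$ we may assume by symmetry that $r_1>0$. By (A1) and (A2), with positive probability the interval $[0,1]$ contains no gains and so many claims of company~1 that the right side of~\eqref{eq:S} is negative at $t=1$. On this event $\tau\leq1$.

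(iii) The martingale $\phi(Y(t))1_{\{\tau>t\}}=\p_x(\tau=\infty\mid\mathcal F_t)$ converges a.s.\ to $1_{\{\tau=\infty\}}$. By (ii) and monotonicity, $\phi$ is bounded away from $1$ on bounded sets.

(iv) Suppose that $\phi(x+ct)=\phi(x)$. The survival events from these two points are nested, so they coincide a.s. Intersecting them with the event of no jumps in $[0,nt]$ yields $\phi(x+c(n+1)t)=\phi(x+cnt)$ for all $n$. Hence $\phi(x)=\lim_n\phi(x+cnt)=1$, contradicting (ii).
\end{proof}

From now on $r_1,r_2\in(0,\infty)$, and (A1)--(A3) are in force for the rest of this section.

\begin{lemma}\label{lem:strict}
The functions $a$ and $b$ are strictly increasing on $[0,\infty)$.
\end{lemma}
\begin{proof}
Consider the rates $(r_1,0)$ in the coordinates $(y_1,S)$, where $S=S(y)$. By~\eqref{eq:Spi}, the map $\pi$ becomes $(y_1,S)\mapsto(y_1^+,\max(S,r_1y_1))$. A jump is fatal exactly when $y_1<0$ and $S<0$. So survival is monotone in these coordinates too, and $\phi_{r_1,0}(x)\leq a(x_1+x_2/r_1)$. Lemma~\ref{lem:basic}(iv) now gives
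\[
a(u)<\phi_{r_1,0}(u+c_1t,c_2t)\leq a\big(u+(c_1+c_2/r_1)t\big),\qquad t>0.
\]
The proof for $b$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:burst}
Let $X_1,X_2$ be independent, and let $x,x'\in Q$ satisfy $S(x)<S(x')$. For some $T$ the following event has positive probability: all jumps in $[0,T]$ are claims of company~1, and they cause ruin from $x$ but not from $x'$. Here the first rate is $r_1$ and the second rate is irrelevant. In particular,
\begin{equation}\label{eq:strict2}
\phi_{r_1,0}(u,v)>a(u),\qquad u\geq0,\ v>0.
\end{equation}
\end{lemma}
\begin{proof}
Take $j>0$ with $(-j,0)$ in the support of $\nu$, and put $m=(S(x)+S(x'))/2$. Choose an integer $n$ and $t>0$ with $r_1nj-S(c)t=m$, and let $T=t+\varepsilon$. With positive probability the only jumps in $[0,T]$ are $n$ claims of company~1, all after time $t$ and all of size within $\varepsilon$ of $j$. The model is then one-dimensional on $[0,T]$, and $\inf_{s\leq T}S(X(s))=-m+O(\varepsilon)$. For small $\varepsilon$ this lies strictly between $-S(x')$ and $-S(x)$.

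For~\eqref{eq:strict2} take $x=(u,0)$ and $x'=(u,v)$. The two survival events are nested. On the above event, the process started from $x'$ survives after $T$ with conditional probability at least $p_1>0$.
\end{proof}

\subsection{Proof of the identity}
The function $h$ was found by inserting~\eqref{eq:dec} into the kernel equation of~\cite{IB}. The proof uses neither of them. The way in which (A1) gives a sign to a product of increments is familiar from Harris' correlation inequality~\cite{Harris}.

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
\emph{Step 1: extension to the plane.}
For $y\in\R^2$ put
\[
\alpha(y)=\phi_{r_1,0}(\pi_{r_1,0}(y)),\qquad\beta(y)=\phi_{0,r_2}(\pi_{0,r_2}(y)).
\]
These agree with $\phi_{r_1,0}$ and $\phi_{0,r_2}$ on $Q$. From the definition of $\pi$,
\begin{equation}\label{eq:alpha}
\alpha(y)=a(y_1)\ \text{ if }y_2\leq0,\qquad\alpha(y)=\phi_{r_1,0}(0,y_2+r_1y_1)\ \text{ if }y_1<0,
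\end{equation}
and symmetrically for $\beta$. With $\bar a=1-a$ and $\bar b=1-b$, define
\begin{equation}\label{eq:hext}
h(y)=\e\alpha(y_1,y_2-B)+\e\beta(y_1-A,y_2)+\bar a(y_1)\bar b(y_2)-1,\qquad y\in\R^2.
\end{equation}
On $Q$ the two expectations exceed those in~\eqref{eq:h} by $a\bar b$ and $\bar ab$, respectively. As $a\bar b+\bar ab+\bar a\bar b-1=-ab$, formula~\eqref{eq:hext} extends~\eqref{eq:h}.

\emph{Step 2: the extension respects two-way assistance.}
We claim that, for $\pi=\pi_{r_1,r_2}$,
\begin{equation}\label{eq:bc}
h(y)=h(\pi(y))\,1_{\{\pi(y)\in Q\}},\qquad y\in\R^2.
\end{equation}
This is trivial on $Q$, and by symmetry it suffices to treat $y_1<0$. Then $\beta(y_1-A,y_2)=b(y_2)$ and $\bar a(y_1)=1$, so the last three terms of~\eqref{eq:hext} cancel. By~\eqref{eq:alpha},
\[
h(y)=\e\phi_{r_1,0}(0,v-B),\qquad v=y_2+r_1y_1.
\]
If $v<0$, this vanishes and $\pi(y)\notin Q$. If $v\geq0$, it equals $h(0,v)$ by~\eqref{eq:h}, and $\pi(y)=(0,v)$.

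\emph{Step 3: the generator.}
For bounded Borel $f$ on $\R^2$ let $\cJ f(y)=\int(f(y+z)-f(y))\nu(\D z)$. Given a bounded Borel function $g$, we write $\cL f=g$ on a set $H$ if
\[
f(y+ct)-f(y)=\int_0^t(g-\cJ f)(y+cs)\,\D s\qquad\text{for all }y\in H,\ t\geq0.
\]
Conditioning on the first jump gives
\[
\alpha(x)=\int_0^\infty e^{-\lambda t}\int\alpha(x+ct+z)\nu(\D z)\,\D t,\qquad x\in Q.
\]
Applying this along a ray $x+cs$ and differentiating in $s$, we obtain $\cL\alpha=0$ on $Q$.

By Lemma~\ref{lem:basic}(i), $a$ is absolutely continuous on $[0,\infty)$ with a bounded Borel derivative $a'$. Viewing $a$ as a function of $y$, we have $\cL a=g_1$ on $\{y_1\geq0\}$, where
\[
g_1(y_1)=c_1a'(y_1)+\int\big(a(y_1+z_1)-a(y_1)\big)\nu(\D z).
\]
Define $g_2$ from $b$ in the same way. Put $\tilde\alpha(y)=\alpha(y)-a(y_1)$, which vanishes for $y_2\leq0$. Along a ray $y+cs$ with $y_1\geq0>y_2$, we have $\alpha=a$ up to and including the moment when the ray enters $Q$. Therefore
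\[
\cL\alpha(y)=1_{\{y_2<0\}}\Big(g_1(y_1)+\int\tilde\alpha(y+z)\nu(\D z)\Big)\qquad\text{on }\{y_1\geq0\}.
\]
Substitute $y=(x_1,x_2-B)$ and take expectations. By Fubini's theorem, on $Q$ the operator $\cL$ sends the first term of~\eqref{eq:hext} to
\begin{equation}\label{eq:L1}
\bar b(x_2)g_1(x_1)+\int\e\big[\tilde\alpha(x_1+z_1,x_2+z_2-B);\ x_2<B<x_2+z_2\big]\nu(\D z).
\end{equation}
Only jumps with $z_2>0$ contribute to the integral. They have $z_1\geq0$ by (A1), so the argument of $\tilde\alpha$ lies in $Q$, and the integrand is the second term of $\delta(x,x+z)$. Symmetrically, the second term of~\eqref{eq:hext} produces $\bar a(x_1)g_2(x_2)$ and the third term of $\delta$. Finally, the product rule gives, on $Q$,
\begin{align*}
\cL(\bar a\bar b)(x)={}&-\bar b(x_2)g_1(x_1)-\bar a(x_1)g_2(x_2)\\
&+\int\big(a(x_1+z_1)-a(x_1)\big)\big(b(x_2+z_2)-b(x_2)\big)\nu(\D z).
\end{align*}
The terms containing $g_1$ and $g_2$ cancel in the sum. Hence $\cL h=\Delta$ on $Q$.

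\emph{Step 4: the sign of $\Delta$.}
All three terms of $\delta(x,x+z)$ are non-negative for $\nu$-a.e.\ $z$, by (A1) and monotonicity. If $X$ is classical, all three vanish.

By Lemma~\ref{lem:strict} and $a(0)>0$, the increment $a(x_1+z_1)-a(x_1)$ has the same strict sign as $z_1$ for every $x_1\geq0$, and likewise for $b$. So a common jump makes the first term of $\delta$ positive at every $x\in Q$. In the remaining case the components are independent and there are gains, say of company~2. For such a gain $\p(x_2<B<x_2+z_2)>0$ by Lemma~\ref{lem:strict}, and the second term of $\delta$ is positive by~\eqref{eq:strict2}.

\emph{Step 5: conclusion.}
Consider the process $h(Y(t))1_{\{\tau>t\}}$. Before ruin it changes at rate $(\Delta-\cJ h)(Y(t))$ between jumps. By~\eqref{eq:bc}, a jump $z$ at a time $t\leq\tau$ changes it by $h(Y(t-)+z)-h(Y(t-))$. The compensation formula yields
\[
\e_x[h(Y(t));\tau>t]=h(x)+\e_x\int_0^{t\wedge\tau}\Delta(Y(s))\,\D s.
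\]
As $|x|\to\infty$ in $Q$, Lemma~\ref{lem:basic}(ii) gives $\alpha(x_1,x_2-B)=\phi_{r_1,0}(x_1,(x_2-B)^+)\to1$. Similarly $\beta(x_1-A,x_2)\to1$, while $\bar a(x_1)\bar b(x_2)\to0$. Thus $h(x)\to1$. By Lemma~\ref{lem:basic}(iii) and bounded convergence, the left side tends to $\phi_{r_1,r_2}(x)$ as $t\to\infty$. Monotone convergence on the right gives~\eqref{eq:identity}.
\end{proof}

\subsection{Superadditivity of the odds}
For the upper bound we restart the process at the origin after each ruin. This is the model with external capital of~\cite[\S2]{IB}.

\begin{proof}[Proof of Theorem~\ref{thm:range}: necessity]
Lemma~\ref{lem:basic}(ii), Theorem~\ref{thm:main} and~\eqref{eq:trivial} give everything except the upper bound in~\eqref{eq:range}. Let $X_1,X_2$ be independent. Run the three models with rates $(r_1,r_2)$, $(r_1,0)$ and $(0,r_2)$ from the origin on the same path of $X$, sending each to the origin at each of its fatal jumps. Let $K,K_1,K_2$ be their total numbers of fatal jumps. By the strong Markov property these are geometric, with means $o,o_1,o_2$.

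By monotonicity of $\pi$ and induction over the jumps, the two-way process stays below both one-way processes, and a jump fatal to either of them is fatal to it. A jump fatal under $(r_1,0)$ is a claim of company~1, and a jump fatal under $(0,r_2)$ is a claim of company~2. No jump is both, so
\[
K\geq K_1+K_2.
\]

This inequality is strict with positive probability. Indeed, with positive probability the first jump occurs at a time $t$ and is a claim of company~2 with size strictly between $c_2t$ and $(c_2+c_1/r_2)t$. It takes the $(r_1,0)$ process to $(c_1t,0)$ and the two-way process to $(w,0)$, where $0<w<c_1t$. By Lemma~\ref{lem:burst}, with positive conditional probability a later claim of company~1 is then fatal to the two-way process only. Hence $o>o_1+o_2$, which is the required bound.
\end{proof}

\section{Attaining the bounds}\label{sec:examples}
We use three standard facts. A Cram\'er--Lundberg process with premium rate $c$ and mean $\mu>0$ stays non-negative from $0$ with probability $\mu/c$; see~\cite{AA}. A random walk whose steps have mean $-m<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2m)$; see~\cite{Kingman}. Finally, by the Poincar\'e--Miranda theorem~\cite{Kulpa}, a continuous map from a box in $\R^n$ to $\R^n$ has a zero if, for each $i$, its $i$th component is negative on the lower $i$th face and positive on the upper one.

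\begin{lemma}\label{lem:cont}
Fix $c$ and a finite set of jump vectors. On the set of jump intensities for which $\e W(1)>0$, condition {\rm(A3)} holds and $p_1,p_2,p$ are continuous.
\end{lemma}
\begin{proof}
We have $\mu_1>r_2\e C_2(1)\geq r_2\mu_2^-$, which gives (A3). In a neighbourhood of given intensities there are $\gamma,\eta>0$ with $\e e^{-\gamma W(1)}\leq e^{-\eta}$. In each of the three models, \eqref{eq:W} and $X_1\geq W$ show that $W(\tau)<0$ when $\tau<\infty$. The maximal inequality for the supermartingale $e^{-\gamma W}$ gives $\p(T<\tau<\infty)\leq e^{-\eta T}$. Moreover, $\p(\tau\leq T)$ is continuous in the intensities, because the law of $X$ on $[0,T]$ is continuous in total variation.
\end{proof}

\subsection{The range at zero capital}
\begin{proof}[Proof of Theorem~\ref{thm:range}: sufficiency]
Let $(p_1^*,p_2^*,p^*)\in(0,1)^3$ be the triple to be attained.

\emph{Case 1: $p_1^*p_2^*<p^*<\min(p_1^*,p_2^*)$.}
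We use claims and gains on four different scales. For $\theta\in(0,1)^2\times(0,2)$ put
\[
w_i=1/\theta_i-1\quad(i=1,2),\qquad q=\min(\theta_3,1),\qquad\kappa=(\theta_3-1)^+\min(w_1,w_2).
\]
Let $M\geq1$ and $c=(1,1)$, and take the following jumps:
\[
\begin{array}{c|ccccc}
\text{jump}&(-M,0)&(0,-M^3)&(-M,-M^3)&(M^2,0)&(M^4,0)\\\hline
\text{intensity}&w_1-\kappa&qw_2-\kappa&\kappa&1-q&q
\end{array}
\]
Conditions (A1) and (A2) hold, and the components are independent when $\theta_3\leq1$. Let $N_i$ count the claims of company $i$, and let $T_i$ be the time of the first of them. Let $G_1$ count all gains, and $G_2$ those of size $M^4$. Write $\Omega_i=\{G_i(T_i)\geq1\}$. Then $\p(\Omega_i)=\theta_i$, and conditioning on the first jump gives
\[
P(\theta):=\p(\Omega_1\cap\Omega_2)=\frac{q+(1-q)\theta_2}{1+w_1+qw_2-\kappa}.
\]
We claim that, uniformly for $\theta$ in compact sets,
\begin{equation}\label{eq:limit}
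(p_1,p_2,p)\to(\theta_1,\theta_2,P(\theta))\qquad\text{as }M\to\infty.
\end{equation}

Let $R=\max_{i,k}\sup\{N_i(t)/G_k(t):G_k(t)\geq1\}$. The laws of $R$, $T_1$, $T_2$ and $G_1(T_2)$ do not depend on $M$. They are tight over compact sets of $\theta$, since there the intensities of $N_i$ and $G_k$ are bounded away from $0$ and $\infty$; for $R$, use the law of large numbers at the extreme intensities. So with probability tending to $1$ uniformly,
\[
M\geq(1+r_2)R,\quad r_1M>(1+r_1)T_1,\quad r_2M^3>(1+r_2)\big(T_2+M^2G_1(T_2)\big).
\]
Assume these inequalities.
\begin{itemize}
\item Off $\Omega_1$, both capitals are at most $T_1$ just before $T_1$. The models $(r_1,0)$ and $(r_1,r_2)$ are therefore ruined by time $T_1$.
\item Off $\Omega_2$, both capitals are at most $T_2+M^2G_1(T_2)$ just before $T_2$. The models $(0,r_2)$ and $(r_1,r_2)$ are therefore ruined by time $T_2$.
\item On $\Omega_1$ we have $X_1\geq M^2G_1-MN_1\geq0$ at all times, so the model $(r_1,0)$ survives.
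\item From the first jump of $G_2$ onwards we have $W\geq M^4G_2-MN_1-r_2M^3N_2\geq0$, so by~\eqref{eq:W} no model is ruined at such times. On $\Omega_2$, company~2 has no claim before that jump. Hence the model $(0,r_2)$ survives on $\Omega_2$. On $\Omega_1\cap\Omega_2$ we have $W=X_1\geq0$ before that jump, so the two-way model survives.
\end{itemize}
The three survival events are thus $\Omega_1$, $\Omega_2$ and $\Omega_1\cap\Omega_2$, which proves~\eqref{eq:limit}.

The function $P$ is continuous. It tends to $\theta_1\theta_2$ as $\theta_3\downarrow0$, equals $\theta_1\theta_2/(\theta_1+\theta_2-\theta_1\theta_2)$ at $\theta_3=1$, and tends to $\min(\theta_1,\theta_2)$ as $\theta_3\uparrow2$. Choose $0<t_-<t_+<2$ with
\[
P(p_1^*,p_2^*,t_-)<p^*<P(p_1^*,p_2^*,t_+),
\]
taking $t_+=1$ if the target satisfies~\eqref{eq:range}. Consider the box $|\theta_i-p_i^*|\leq\varepsilon$, $i=1,2$, and $t_-\leq\theta_3\leq t_+$. For small $\varepsilon$, the map $(\theta_1-p_1^*,\theta_2-p_2^*,P(\theta)-p^*)$ satisfies the Poincar\'e--Miranda sign conditions on it. By~\eqref{eq:limit}, so does $(p_1-p_1^*,p_2-p_2^*,p-p^*)$ for large $M$. For large $M$ we also have $\e W(1)>0$ on the box, so Lemma~\ref{lem:cont} applies. The target is therefore attained, by independent drivers if $t_+=1$.

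\emph{Case 2: $p^*=p_1^*p_2^*$.}
For $\theta\in(0,1)^2$ take the classical driver with $c=(1,1/M)$ and jumps $(-1,0)$ and $(0,-1)$ of intensities $1-\theta_1$ and $\theta_1(1-\theta_2)/r_2$. Then $\e W(1)=\theta_1\theta_2>0$, so (A3) holds whatever the first rate is. By~\eqref{eq:W} and~\eqref{eq:S}, for each $r>0$,
\[
\theta_1\leq\phi_{r,0}(0,0)\leq\frac{r\theta_1+1/M}{r+1/M}.
\]
The model with rates $(1/r_2,r_2)$ is one-dimensional, so Theorem~\ref{thm:main} gives
\[
\phi_{1/r_2,0}(0,0)\,p_2=\phi_{1/r_2,r_2}(0,0)=\frac{\theta_1\theta_2+r_2/M}{1+r_2/M}.
\]
Thus $(p_1,p_2)\to\theta$ locally uniformly as $M\to\infty$. As in Case~1, the pair $(p_1^*,p_2^*)$ is attained, and then $p=p^*$ by Theorem~\ref{thm:main}.

\emph{Case 3: $p^*=\min(p_1^*,p_2^*)$.}
By symmetry let $p_1^*\leq p_2^*$. Take $c=(1,1)$ and jumps $(-1,-1)$ and $(-1,0)$ of intensities $1-p_2^*$ and $(p_2^*-p_1^*)(1+r_1)/r_1$. Then $\mu_2=p_2^*$ and $r_1\mu_1+\mu_2=(1+r_1)p_1^*$, so (A1)--(A3) hold. In all three models started from the origin, $Y_1\leq Y_2$ before ruin. Hence every deficit of company~2 comes with a deficit of company~1 and is fatal. The model $(0,r_2)$ therefore survives exactly when $X_2$ stays non-negative. The other two survive exactly when $r_1X_1+X_2$ does. This gives $p_2=p_2^*$ and $p=p_1=p_1^*$.
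\end{proof}

\subsection{Mean capital and opposite jumps}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Take $c=(1,1)$ and jumps $(-M^3,0)$, $(M^4,0)$ and $(0,-M)$ of intensities $1$, $1$ and $M$. Use the same arrival times of the first two types for all $M$. For large $M$ we have $\e W(1)>0$, so (A3) holds. Let $T$ be the time of the first gain and $N$ the number of claims of company~1 before $T$. Then $\e N=1$.

For $k\geq0$, let $M^3\xi_k$ be the sum of the sizes of the downward jumps of $W$ between the $k$th and the $(k+1)$st gain, with time $0$ counted as the $0$th gain. The $\xi_k$ are i.i.d.\ with mean $1+r_2/M$ and variance bounded in $M$. By~\eqref{eq:W},
\[
U_{r_1,r_2}/M^3\leq\xi_0+\sup_{n\geq0}\sum_{k=1}^n(\xi_k-M).
\]
The random walk bound gives $\limsup_M\e U_{r_1,r_2}/M^3\leq1$.

By~\eqref{eq:S} we have $U_{r_1,0}\geq NM^3-(1+1/r_1)T$. For the model $(0,r_2)$, suppose that $N\geq1$, that $r_2M>(1+r_2)T$, and that company~2 has a claim at a time $t$ between the $N$th claim of company~1 and $T$. Start from $(u,0)$ with $u=NM^3-T$. If there is no ruin before $t$, then $Y_2(t-)\leq T$, and comparison with $u+X_1$ reflected at $0$ gives
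\[
Y_1(t-)\leq\max\Big(u+X_1(t),\ \sup_{s\leq t}\big(X_1(t)-X_1(s)\big)\Big)\leq T.
\]
The claim at $t$ is then fatal, so $U_{0,r_2}\geq NM^3-T$. Given $N\geq1$, the other two suppositions hold with probability tending to~$1$. By Fatou's lemma, both $\e U_{r_1,0}/M^3$ and $\e U_{0,r_2}/M^3$ have lower limit at least $\e N=1$. Together with~\eqref{eq:means}, this shows that the ratio tends to~$\frac12$.

(ii) Let $M$ be a positive integer. Take $c=(1,1)$ and jumps $\pm(M,-M)$, each of intensity $\frac12$, so that $\mu_1=\mu_2=1$. Put $r=\min(r_1,r_2)$ and $\gamma=(r-1)/(r+1)>0$. A first jump at a time $t<\gamma M$ is fatal in the two-way model, since $r(M-t)>M+t$. Hence $p\leq e^{-\gamma M}$.

On the other hand, $p_i\geq\p(\inf_tX_i(t)\geq0)$. The jump part of $X_i$ reaches $M^2$ before $-M$ with probability $1/(M+1)$. Since $\cosh(1/M)-1\leq1/M^2$, the process $e^{-X_i/M^2}$ is a supermartingale. So $X_i$ afterwards becomes negative with probability at most $e^{-1}$. Thus $p_i\geq(1-e^{-1})/(M+1)$, and $p/(p_1p_2)\to0$.
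\end{proof}

\section{Identifying two random variables from their difference}\label{sec:diff}
The second approach to~\eqref{eq:dec} in~\cite[\S5]{I} needs the implication
\begin{equation}\label{eq:diff}
Z_1-Z_2\eqd Z_1'-Z_2'\quad\Longrightarrow\quad Z_1\eqd Z_1',\ Z_2\eqd Z_2'
\end{equation}
for two pairs of independent non-negative random variables. It is proved there when each of the four laws has an atom at $0$, a density on $(0,\infty)$, and a Laplace transform without zeros in $\Re s\geq0$. Ivanovs conjectured that the last condition is redundant. He also asked whether the first two can be replaced by requiring that the supports extend from $0$ to $\infty$. The next result answers both questions.

\begin{prop}\label{prop:diff}
{\rm(i)} Implication~\eqref{eq:diff} can fail when all four laws have an atom at $0$ and a positive density on $(0,\infty)$.

{\rm(ii)} It holds whenever all four laws have $0$ in their support and Laplace transforms without zeros in $\Re s\geq0$.
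\end{prop}

Part (i) exchanges zeros between two factors, a device known from phase retrieval~\cite{Akutowicz}. Part (ii) uses Krein's theorem~\cite[Lecture~16]{Levin}: an entire function is of exponential type if it is a ratio of bounded analytic functions in each of the half-planes $\Re s>0$ and $\Re s<0$. Related uniqueness problems for Wiener--Hopf factors are solved in~\cite{DSTW,Kwasnicki}, the latter also by means of such ratios.

\begin{proof}
(i) For $m\geq3$ the function
\[
f_m(s)=\frac{(s+3)(s^2+m)}{3m(1+s)^3}=\frac1{3m}\Big(1+\frac{m-3}{(1+s)^2}+\frac{2(m+1)}{(1+s)^3}\Big)
\]
is the transform of a mixture of Erlang laws and an atom of size $1/(3m)$ at $0$. As $s^2+m$ is even, $f_3(s)f_4(-s)=f_4(s)f_3(-s)$. Give $Z_1,Z_2'$ the transform $f_3$, and $Z_2,Z_1'$ the transform $f_4$. The differences then have the same law, but $\p(Z_1=0)\neq\p(Z_1'=0)$.

(ii) As in~\cite{I}, put $f(s)=\e e^{-sZ_1}/\e e^{-sZ_1'}$ for $\Re s\geq0$ and $f(s)=\e e^{sZ_2'}/\e e^{sZ_2}$ for $\Re s\leq0$. The two definitions are continuous and agree on the imaginary axis, so $f$ is entire. It has no zeros, $f(0)=1$, and it is of exponential type by Krein's theorem. Hadamard's factorization gives $f(s)=e^{\gamma s}$, where $\gamma$ is real because $f$ is positive on $\R$. Thus $Z_1\eqd Z_1'-\gamma$. Both supports start at $0$, so $\gamma=0$ and $f=1$.
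\end{proof}

\section{Concluding remarks}
Under (A1)--(A3), the decomposition~\eqref{eq:dec} describes the worst case: given the laws of the two one-way capitals, it is the largest capital requirement that two-way assistance can produce. Formula~\eqref{eq:identity} attributes the whole discrepancy to common jumps and to the overshoots of gains over the levels $A$ and $B$.

We have not treated drivers of infinite activity or the queueing decomposition of~\cite[Thm.~2]{I}. When the components may jump in opposite directions, the first term of~\eqref{eq:delta} can be negative. We do not know whether this can lead to cancellations that restore~\eqref{eq:dec} for some non-classical driver.

\end{document}
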